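# Extraction by Monotone Contests When Only Some Values Are Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the maximum prize value a contest designer can guarantee as aggregate effort. There are $n$ completely informed contestants with values in $[1,H]$, and the designer observes the values of $k\le n-1$ of them. The contest success function (CSF) must be monotone: no contestant's effort raises a rival's winning probability. For fixed $n$ and large $H$, the optimal fraction in pure strategies is of order $(\ln H)^{-1/\min\{k+1,\,n-1\}}$. In mixed strategies, it is of order $(\ln H)^{-1/(k+1)}$ if $n\ge3$, and of order $(\ln H)^{-1}$ if $n=2$. The orders are the same whether the guarantee is required in some equilibrium or in every equilibrium, and continuous CSFs attain them. When only one value is unobservable, a constant fraction can be extracted in some pure-strategy equilibrium with $O(\ln\ln H)$ contestants, but not with $o(\ln\ln H)$.

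**Keywords:** contest success function; extraction of values; partial observability; monotonicity; mixed strategies

**JEL classification codes:** C72; D72; D82

## 1 Introduction

Since Tullock (1980), much of contest theory has asked which contest success function (CSF) elicits the most effort. Kawamori (2020) asked when the aggregate effort can equal the maximum of the contestants' prize values, and found that observability is decisive. A designer who observes the values can extract the maximum value. No single CSF extracts it for all value tuples.

That impossibility concerns exact extraction and does not say how much is lost. Moreover, its proof needs to vary only one contestant's value. It therefore does not distinguish a designer who misses one value from a designer who misses all of them. This paper measures the loss as a function of the number of values observed.

We keep Kawamori's model, in which the $n$ contestants know all values and have linear costs. The values lie in $[1,H]$, and the designer observes exactly the values of $k\le n-1$ given contestants. We require the CSF to be *monotone*: nobody's winning probability rises with a rival's effort. This is a weak form of an axiom of Skaperdas (1996), and Tullock contests and the all-pay auction satisfy it. The *extraction rate* is the largest fraction of the maximum value that the designer can guarantee.

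We determine the order of this rate for every fixed $n$ and $k$ as $H\to\infty$. First, in pure strategies, it is
$$\Theta\big((\ln H)^{-1/\min\{k+1,\,n-1\}}\big).$$
Each of the first $n-2$ observations improves the exponent, although it reveals nothing about the remaining values. The $(n-1)$th observation does not. Second, in mixed strategies with $n\ge3$, the rate is
$$\Theta\big((\ln H)^{-1/(k+1)}\big),$$
while with $n=2$ it remains $\Theta(1/\ln H)$. Thus, mixing improves the order if and only if $n\ge3$ and exactly one value is unobservable. Third, we let $n$ grow with $H$ while one value stays unobservable. The number of contestants needed to extract a constant fraction in some pure-strategy equilibrium is of order $\ln\ln H$.

Observed contestants help because they can set prices. The designer sells them winning probability at exactly their values, which makes them indifferent among many efforts. Each such effort can then serve as one digit of the price charged to an unobserved contestant. Monotonicity limits the number of usable levels of each digit, and counting the resulting prices gives the exponents.

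Earlier work on unrestricted CSFs mostly assumes an informed designer. Nti (2004) and Franke et al. (2018) used effort thresholds that depend on the values, and Letina et al. (2023) chose the prizes and the CSF jointly. Thomas (n.d.) studied a designer who knows the collection of types but cannot condition on who has which. Our designer knows some values exactly and only a range for the others.

The closest quantitative results concern prior-free auctions, in which no value is observed. Mirrokni et al. (2010, Theorem 1) computed the revenue of two-contestant power CSFs. With the exponent $1/\ln H$, their formula gives a fraction of order $1/\ln H$. Nguyen and Vojnović (2010) proved a logarithmic upper bound for generalized first-price and truthful auctions that always allocate the item; see also Lu et al. (2006) and Nguyen and Vojnović (2011). The order $1/\ln H$ that we obtain for $k=0$ or $n=2$ is thus familiar. We show that it can be beaten in every other case, and by how much.

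The idea of using agents' information about one another comes from implementation theory (Maskin 1999), and Chen et al. (2010) applied it to revenue. We borrow from Abreu and Matsushima (1992) the device of eliciting an agent's type with small stakes and rewarding others for matching it. Those mechanisms have free messages. In a contest, effort is the only message, and monotonicity restricts what it can convey.

Our contributions are the matching upper and lower bounds under partial observability and the separation between pure and mixed strategies. The upper bounds assume neither continuity nor anonymity and let the designer select the equilibrium. For fixed $n$, the lower bounds use continuous CSFs and hold in every equilibrium, pure or mixed.

Section 2 sets up the model, Section 3 states the results, and Section 4 summarizes them. All proofs are in the appendix.

## 2 Model

Let $N:=\{1,\dots,n\}$, $n\ge2$, be the set of contestants. Let $X:=\mathbb R_{\ge0}^N$ be the set of effort tuples, and let $\Delta$ be the set of probability vectors on $N$. A CSF is a Borel map $f:X\to\Delta$. Under a value tuple $v\in\mathbb R_{>0}^N$, contestant $i$'s utility is $u_i(x):=f_i(x)v_i-x_i$. Let $m^v:=\max_{i\in N}v_i$.

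A *mixed equilibrium* is a tuple $\xi$ of independent random efforts such that $\mathbb E u_i(\xi)\ge\mathbb E u_i(y,\xi_{-i})$ for all $i\in N$ and $y\ge0$. A *pure equilibrium* is a deterministic mixed equilibrium.

A CSF $f$ is *monotone* if $f_i$ is nonincreasing in $x_j$ whenever $j\ne i$. Because the probabilities sum to one, $f_i$ is then nondecreasing in $x_i$.

Let $H>1$. Let $O\subsetneq N$ be the set of contestants whose values the designer observes. Let $k:=|O|$ and $U:=N\setminus O$. When $k=n-1$, we label the contestants so that $U=\{1\}$.

## 3 Results

We first relax Kawamori's two notions of extractiveness, which correspond to $\alpha=1$ and pure strategies.

**Definition 1.** A CSF $f$ is *$\alpha$-extractive for $v$ in pure (mixed, resp.) strategies* if some pure (mixed, resp.) equilibrium $\xi$ satisfies $\sum_i\mathbb E\xi_i\ge\alpha m^v$. It is *strictly* $\alpha$-extractive if, in addition, every pure (mixed, resp.) equilibrium satisfies this inequality.

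**Definition 2.** Let $R^{\mathrm P}$ be the supremum of the $\alpha\ge0$ such that
$$(\forall v_O\in[1,H]^O)\ (\exists\text{ monotone }f)\ (\forall v_U\in[1,H]^U)\quad f\text{ is $\alpha$-extractive for $v$ in pure strategies}.$$
Define $R^{\mathrm M}$ likewise with mixed strategies. Define $S^{\mathrm P}$ and $S^{\mathrm M}$ likewise with strict $\alpha$-extractiveness.

Clearly, $S^{\mathrm P}\le R^{\mathrm P}\le R^{\mathrm M}$ and $S^{\mathrm M}\le R^{\mathrm M}$.

*Remark 1.* Monotonicity alone does not prevent extraction. The power CSFs that Kawamori (2020) uses for common values are monotone. The threshold CSFs used there for observable values become monotone, and stay extractive, when the winning condition $x_i=m^v$ is replaced by $x_i\ge m^v$.

### 3.1 Bounds of aggregate effort

In this subsection, let $H\ge(2n+1)^2$ and
$$L:=\left\lfloor\frac{\ln H}{2\ln(2n+1)}\right\rfloor .$$

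With $k$ observed values, no monotone CSF guarantees more than order $(\ln H)^{-1/(k+1)}$, even in its best mixed equilibrium.

**Proposition 1.** *Let $v_j=1$ for all $j\in O$. Let $f$ be a monotone CSF that is $\alpha$-extractive in mixed strategies for all $v_U\in[1,H]^U$. Then,*
$$\alpha\le 6n^2L^{-1/(k+1)}+nH^{-1/2}.$$

*Remark 2.* Kawamori (2020) left open whether the impossibility for unobservable values survives mixed strategies. For monotone CSFs, letting $H\to\infty$ shows that it does, even for a fixed $\alpha>0$ and a single unobservable value.

*Remark 3.* It is not enough that $f_i$ be nondecreasing in $x_i$. Let $n\ge3$, $U=\{1\}$, $v_j=1$ for $j\in O$, and $\varepsilon\in(0,1)$. Let $f_2:=\min\{x_2,\varepsilon\}$. Let $f_1:=1-\varepsilon$ if $x_1\ge(1-\varepsilon)Hf_2/\varepsilon$, and $f_1:=0$ otherwise. Give the remainder to contestant 3. Then, $((1-\varepsilon)v_1,\varepsilon v_1/H,0,\dots,0)$ is an equilibrium for every $v_1\in[1,H]$. This CSF is not monotone, because contestant 2's effort can benefit contestant 3.

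When only one value is unobservable, a stronger bound holds in pure strategies. With two contestants, it also holds in mixed strategies.

**Proposition 2.** *Let $k=n-1$ and $v_j=1$ for all $j\in O$. Let $f$ be a monotone CSF that is $\alpha$-extractive in pure strategies for all $v_1\in[1,H]$. Then,*
$$\alpha\le 6nL^{-1/(n-1)}+nH^{-1/2}.$$
*If $n=2$, the same holds with mixed strategies in place of pure strategies.*

### 3.2 Pure-strategy case

The bounds for pure strategies are attained up to a factor that depends only on $n$.

**Proposition 3.** *Let*
$$\alpha:=\frac{(2+\log_2H)^{-1/\min\{k+1,\,n-1\}}}{512\,n^3}.$$
*For any $v_O\in[1,H]^O$, there exists a continuous monotone CSF that, for all $v_U\in[1,H]^U$, is strictly $\alpha$-extractive both in pure strategies and in mixed strategies.*

*Remark 4.* In the proof, $d=\min\{k,n-2\}$ observed contestants each choose one of $g$ digits. Each unobserved contestant is offered $g$ units of winning probability, each of size proportional to $1/g$. The digits select one of $g^d$ price lists for these units. Together, the lists cover $g^{d+1}$ doublings of the value, so $g^{d+1}\approx\log_2H$ suffices. The units are supplied by a contestant who chooses no digit, since a supplier would like to block the sale. This is why $d\le n-2$.

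### 3.3 Mixed-strategy case

With three or more contestants, mixing allows the supplier to choose a digit as well.

**Proposition 4.** *Let $n\ge3$, $k=n-1$ and*
$$\alpha:=\frac{(2+\log_2H)^{-1/n}}{512\,n^3}.$$
*For any $v_O\in[1,H]^O$, there exists a continuous monotone CSF that is strictly $\alpha$-extractive in mixed strategies for all $v_1\in[1,H]$.*

*Remark 5.* In the proof, a matching-pennies game makes contestant 2 randomize between two tasks. In one, contestant 2 chooses a digit of the price. In the other, contestant 2 announces the digit that the supplier should choose, and the supplier is rewarded for matching it. The supplier does not know which task has been drawn and therefore complies.

The four propositions determine the orders of all the rates.

**Proposition 5.** *Fix $n\ge2$ and $k\le n-1$, and let $H\to\infty$.*

*(i) $R^{\mathrm P}$ and $S^{\mathrm P}$ are $\Theta\big((\ln H)^{-1/\min\{k+1,\,n-1\}}\big)$.*

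*(ii) $R^{\mathrm M}$ and $S^{\mathrm M}$ are $\Theta\big((\ln H)^{-1/(k+1)}\big)$ if $n\ge3$, and $\Theta\big((\ln H)^{-1}\big)$ if $n=2$.*

### 3.4 Many-contestant case

For fixed $n$, every rate tends to zero. With one unobservable value, very slow growth of $n$ prevents this for $R^{\mathrm P}$.

**Proposition 6.** *Let $k=n-1$.*

*(i) If $n\ge2+8\ln(1+\log_2H)$, then $R^{\mathrm P}\ge1/36$.*

*(ii) If $H\to\infty$ and $n=o(\ln\ln H)$, then $R^{\mathrm P}\to0$.*

## 4 Conclusion

Table 1 lists the orders of the extraction rates. Each entry applies both to extractiveness and to strict extractiveness.

| Observed values | Pure strategies | Mixed strategies |
|---|---|---|
| $k\le n-2$ | $(\ln H)^{-1/(k+1)}$ | $(\ln H)^{-1/(k+1)}$ |
| $k=n-1$, $n\ge3$ | $(\ln H)^{-1/(n-1)}$ | $(\ln H)^{-1/n}$ |
| $k=1$, $n=2$ | $(\ln H)^{-1}$ | $(\ln H)^{-1}$ |

*Table 1: Extraction rates of monotone CSFs for fixed $n$ as $H\to\infty$*

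A weak contestant with a known value contributes almost no effort, yet can raise the designer's guarantee by an unbounded factor. Our constants are far apart, however, so these comparisons are asymptotic. The CSFs that we construct also treat contestants asymmetrically and use the observed values exactly. We do not know the rates for anonymous CSFs or for values observed with error.

## Appendix

**Lemma 1.** *Let $\xi$ be a mixed equilibrium under $f$ and $v$, and let $i\in N$. Then, $\xi_i\le v_i$ almost surely. For any bounded random effort $\zeta$ independent of $\xi_{-i}$,*
$$\mathbb Ef_i(\zeta,\xi_{-i})\le\mathbb Ef_i(\xi)+\frac{\mathbb E\zeta-\mathbb E\xi_i}{v_i}.$$

*Proof.* Almost surely, $\xi_i$ is a best reply. An effort above $v_i$ yields negative utility, whereas zero effort does not. The inequality is the equilibrium condition integrated over the distribution of $\zeta$. ∎

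**Lemma 2.** *Let $f$ be monotone, $i\in U$ and $\lambda>1$, and let $g$ and $T$ be positive integers. Let $v^1,\dots,v^T$ be value tuples such that*
$$v^{t+1}_i=\lambda v_i^t,\qquad v_j^{t+1}=v_j^t/\lambda\quad(j\in U\setminus\{i\}),\qquad v_j^t=1\quad(j\in O).$$
*Let $\xi^t$ be a mixed equilibrium under $v^t$, and let $a_j^t:=\mathbb E\xi_j^t/v_j^t$. For $j\in O$, let $Z_j^t$ be the least element of $\{1/g,2/g,\dots,1\}$ that is at least $\xi_j^t$. Let $G$ be a finite set that almost surely contains every $Z^t=(Z_j^t)_{j\in O}$. Then,*
$$\sum_{t=1}^Ta_i^t\le|G|+\frac{kT}{g}+\frac1{\lambda-1}\sum_{t=1}^T\sum_{j\in U}a_j^t .$$

*Proof.* Take $\xi^1,\dots,\xi^T$ to be mutually independent, and let $p_j^t:=\mathbb Ef_j(\xi^t)$. For $t=0,\dots,T$, let
$$Y_i^t:=\max_{s\le t}\xi_i^s,\qquad Y_j^t:=\max_{s\ge t}\xi_j^s\quad(j\in U\setminus\{i\}),$$
where $s$ ranges over $\{1,\dots,T\}$ and an empty maximum is $0$. For $z\in G$, let $\Phi^t(z):=f_i(Y^t,z)$. By monotonicity, $\Phi^t(z)\in[0,1]$ is nondecreasing in $t$ for every realization.

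Fix $t\ge1$. Apply Lemma 1 under $v^t$ to contestant $i$ and $\zeta=Y_i^{t-1}$. Every rival's effort in $(Y^{t-1},Z^t)$ is at least that in $\xi^t$. Also, $Y_i^{t-1}\le\sum_{s<t}\xi_i^s$. Hence,
$$\mathbb E\Phi^{t-1}(Z^t)\le\mathbb Ef_i(Y_i^{t-1},\xi_{-i}^t)\le p_i^t-a_i^t+\sum_{s<t}\lambda^{s-t}a_i^s.\tag{1}$$

Let $W:=(Y^t,Z^t)$ and $j\ne i$. Then, $W\ge\xi^t$, and $W_j$ is independent of $\xi_{-j}^t$. By monotonicity and Lemma 1,
$$\mathbb Ef_j(W)\le\mathbb Ef_j(W_j,\xi_{-j}^t)\le p_j^t+\frac{\mathbb E[W_j-\xi_j^t]}{v_j^t}.$$
The last fraction is at most $1/g$ if $j\in O$, and at most $\sum_{s>t}\lambda^{t-s}a_j^s$ if $j\in U\setminus\{i\}$. Because the probabilities sum to one,
$$\mathbb E\Phi^t(Z^t)\ge p_i^t-\frac kg-\sum_{j\in U\setminus\{i\}}\sum_{s>t}\lambda^{t-s}a_j^s.\tag{2}$$

By (1) and (2),
$$a_i^t\le\mathbb E\big[\Phi^t(Z^t)-\Phi^{t-1}(Z^t)\big]+\frac kg+\sum_{s<t}\lambda^{s-t}a_i^s+\sum_{j\in U\setminus\{i\}}\sum_{s>t}\lambda^{t-s}a_j^s .$$
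Sum over $t$. In the last two terms, each $a_j^s$ receives a total weight of at most $1/(\lambda-1)$. For the first term, almost surely,
$$\sum_t\big[\Phi^t(Z^t)-\Phi^{t-1}(Z^t)\big]\le\sum_{z\in G}\sum_t\big[\Phi^t(z)-\Phi^{t-1}(z)\big]\le|G|.\qquad∎$$

*Proof of Proposition 1.* Let $\lambda:=2n+1$, $g:=\lfloor L^{1/(k+1)}\rfloor$ and $Q:=\{1,\dots,L\}^U$. For $w\in Q$, give each $j\in U$ the value $\sqrt H\lambda^{w_j}\in[\sqrt H,H]$, and choose a mixed equilibrium that witnesses $\alpha$-extractiveness. Let $a_j(w)$ be $j$'s expected effort divided by $j$'s value, and let $A:=\sum_{w\in Q}\sum_{j\in U}a_j(w)$. Each observed contestant exerts at most $1$. Averaging over $Q$ therefore gives
$$\alpha\le A/|Q|+nH^{-1/2}.\tag{3}$$

Fix $i\in U$. Partition $Q$ into maximal progressions in which each step raises $w_i$ by one and lowers every other coordinate by one. The first point of a progression has $w_i=1$, or $w_j=L$ for some $j\ne i$. Thus, there are at most $n|Q|/L$ progressions. Apply Lemma 2 to each, with $G=\{1/g,\dots,1\}^O$, and add:
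$$\sum_{w\in Q}a_i(w)\le\frac{n|Q|g^k}{L}+\frac{k|Q|}{g}+\frac A{2n}.$$
Summing over $i\in U$ and rearranging,
$$\frac A{|Q|}\le2n^2\Big(\frac{g^k}L+\frac1g\Big)\le6n^2L^{-1/(k+1)}.$$
With (3), this proves the bound. ∎

*Proof of Proposition 2.* Let $\lambda:=2n+1$, $g:=\lfloor L^{1/k}\rfloor$ and $v_1^t:=\sqrt H\lambda^t$ for $t=1,\dots,L$. Choose equilibria $\xi^t$ that witness $\alpha$-extractiveness. Use the notation of Lemma 2 and its proof, with $i=1$ and $T=L$. Let $A:=\sum_ta_1^t$.

For $j\in O$, $z\in\{1/g,\dots,1\}^{O\setminus\{j\}}$ and $t=0,\dots,L$, let
$$\Psi_j^t(z):=\sup_{y\ge0}\big(\mathbb Ef_j(Y_1^t,y,z)-y\big),$$
where $y$ is contestant $j$'s effort. This number lies in $[0,1]$ and is nonincreasing in $t$.

The tuple $z^{tj}:=(Z_l^t)_{l\in O\setminus\{j\}}$ is deterministic, because either $\xi^t$ is pure, or $n=2$ and the tuple is empty. Let $D_j^t:=\Psi_j^{t-1}(z^{tj})-\Psi_j^t(z^{tj})$. There are $g^{k-1}$ possible tuples, so $\sum_tD_j^t\le g^{k-1}$.

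By monotonicity and the equilibrium condition, $\Psi_j^t(z^{tj})\le p_j^t-\mathbb E\xi_j^t$. Since $Z_j^t$ is independent of $Y_1^{t-1}$,
$$\mathbb Ef_j(Y_1^{t-1},Z^t)\le\Psi_j^{t-1}(z^{tj})+\mathbb EZ_j^t\le p_j^t+\frac1g+D_j^t.$$
Hence, $\mathbb E\Phi^{t-1}(Z^t)\ge p_1^t-k/g-\sum_{j\in O}D_j^t$. By (1),
$$a_1^t\le\frac kg+\sum_{j\in O}D_j^t+\sum_{s<t}\lambda^{s-t}a_1^s.$$
Summing over $t$ gives $A\le kL/g+kg^{k-1}+A/2$. Thus, $A/L\le6kL^{-1/k}$. Inequality (3), with $|Q|=L$, completes the proof. ∎

We now turn to the constructions. A *finite contest* gives each contestant finitely many actions, with ranks $0,1,2,\dots$. The effort of an action is strictly increasing in its rank and is zero at rank $0$. Each action tuple is assigned a point of $\Delta$. The finite contest is *monotone* if raising one contestant's rank by one never raises another's probability.

**Lemma 3.** *Fix $v_O$ and a monotone finite contest. There exists a continuous monotone CSF $f$ with the following properties for every $v_U$.*

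*(i) The mixed equilibria of the finite contest correspond bijectively to those under $f$, with pure equilibria corresponding to pure equilibria.*

*(ii) For $\alpha\in[0,1/2]$, an equilibrium of the finite contest with expected aggregate effort at least $\alpha\max_{i\in U}v_i$ corresponds to one with expected aggregate effort at least $\alpha m^v/2$.*

*Proof.* Let $c<c'$ be the efforts of two consecutive actions. Treat the effort $(1-\eta)c+\eta c'$, $\eta\in[0,1]$, as the lottery that selects the higher action with probability $\eta^2$ and the lower one otherwise. Treat efforts above the largest one as the highest action. Let $\hat f(x)$ be the expected probability vector when these lotteries are independent.

The CSF $\hat f$ is continuous. It is monotone because each lottery rises stochastically with effort. An effort outside the finite list costs strictly more than the expected effort of its lottery, so it is strictly dominated by that lottery. Thus, $\hat f$ has the same equilibria as the finite contest. If $O=\emptyset$, take $f:=\hat f$.

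Otherwise, choose $i\in U$, and choose $j\in O$ with the largest observed value. Let
$$x_j':=\max\{2x_j-v_j/2,\,0\},\qquad x_l':=2x_l\quad(l\ne j),\qquad h:=\min\{4x_j/v_j,\,1\}.$$
With $\mathbf e_l$ denoting the $l$th unit vector, define
$$f(x):=\tfrac12\hat f(x')+\tfrac12\big(h\,\mathbf e_j+(1-h)\,\mathbf e_i\big).$$
This CSF is continuous and monotone. Each $x_j<v_j/4$ is strictly dominated by $v_j/4$. On $\{x:x_j\ge v_j/4\}$, the map $x\mapsto x'$ is a coordinatewise bijection onto $X$. There, each utility under $f$ equals a constant plus half the utility at $x'$ under $\hat f$. This proves (i). Since $\sum_lx_l=\frac12\sum_lx'_l+v_j/4$, (ii) follows. ∎

The next lemma describes the modular Gray code (see Knuth 2011, Section 7.2.1.1).

**Lemma 4.** *Let $g\ge2$ and $d\ge0$ be integers. There is a sequence $\gamma(0),\gamma(1),\dots$ in $\{0,\dots,g-1\}^d$ such that every word occurs exactly once in any $g^d$ consecutive terms, and consecutive terms differ in at most one coordinate.*

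*Proof.* The case $d=0$ is trivial. Otherwise, let $t_1,\dots,t_d$ be the base-$g$ digits of $t\bmod g^d$, least significant first, and let $t_{d+1}:=0$. Put $\gamma_l(t):=(t_l-t_{l+1})\bmod g$. This is a bijection from residues to words. Passing to $t+1$ adds one, modulo $g$, to $t_1,\dots,t_l$ for some $l\le d$ and fixes the other digits. Hence, only $\gamma_l$ changes. ∎

The next two proofs share the following notation. Given $D\subseteq O$ with $d:=|D|$, let
$$g:=\big\lceil(2+\log_2H)^{1/(d+1)}\big\rceil,\quad K:=g^{d+1},\quad\rho:=\frac1{8n^3g},\quad\delta:=4n\rho,\quad\beta:=\frac{\rho}{n2^{K+3}}.$$
Note that $g\ge2$ and
$$\frac\rho{32}\ge\frac{(2+\log_2H)^{-1/(d+1)}}{512\,n^3}.\tag{4}$$

Take $\gamma$ from Lemma 4, with coordinates indexed by $D$. For $q\in\{0,\dots,K\}$ and a word $z$, let
$$\ell(q,z):=\big|\{t\in\{1,\dots,q\}:\gamma(t)=z\}\big|.$$
Then, $\ell$ is nondecreasing in $q$, and
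$$0\le\ell(q,z)\le g,\qquad|\ell(q,z)-\ell(q,z')|\le1\quad\text{for all words }z,z'.\tag{5}$$
Because consecutive words differ in at most one coordinate,
$$z_j\in\{\gamma_j(t),\gamma_j(t+1)\}\ \text{ for all }j\in D\quad\Longrightarrow\quad z\in\{\gamma(t),\gamma(t+1)\}.\tag{6}$$

Let $\theta_t:=2^{t-2}$ and $C(s):=\sum_{t=1}^s\theta_t=(2^s-1)/2$. For $i\in U$, let $\tau_i$ be the integer with $\theta_{\tau_i}<v_i\le\theta_{\tau_i+1}$. Since $1\le v_i\le H\le\theta_K$, we have $1\le\tau_i\le K-1$.

An action of $i\in U$ consists of a *purchase* $q_i$ and a *signal* $s_i$, both in $\{0,\dots,K\}$. Its rank is $r_i:=(K+1)q_i+s_i$, and its effort is
$$\frac\rho8C(q_i)+(n-1)\beta C(s_i).$$
The effort is strictly increasing in the rank, because $(n-1)\beta C(K)<\rho/16=\rho\theta_1/8$. Also, $\beta r_i\le\beta(K+1)^2\le\rho$.

Winning probabilities start at $1/n$ and are modified by payments, all of which are made in probability. We say that a contestant *collects* $c$ if each of the other $n-1$ contestants pays $c$ to that contestant.

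**Lemma 5.** *Let $i\in U$. Suppose that the part of $i$'s winning probability that depends on $i$'s action is $\rho\ell(q_i,z)+(n-1)\beta r_i$, where the word $z$ is determined by the others' actions.*

*(i) The signal $\tau_i$ is always optimal, and every best reply has $s_i\in\{\tau_i,\tau_i+1\}$.*

*(ii) If $z\in\{\gamma(\tau_i),\gamma(\tau_i+1)\}$ with probability at least $1/2$, then every best reply has effort at least $\rho\theta_{\tau_i+1}/16$.*

*Proof.* (i) The signal enters $i$'s utility only through the additive term $(n-1)\beta\sum_{t=1}^{s_i}(v_i-\theta_t)$.

(ii) Let $t:=\tau_i$. Replacing a purchase $q_i\le t-1$ by $t+1$ never lowers $\ell$, and raises it by at least one with probability at least $1/2$. The expected gain is thus at least $\rho v_i/2$. The extra cost is at most $\rho C(t+1)/8<\rho\theta_t/2<\rho v_i/2$. Hence, a best reply has $q_i\ge t$, and its effort is at least $\rho\theta_t/8=\rho\theta_{t+1}/16$. ∎

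*Proof of Proposition 3.* Choose $D\subseteq O$ with $d=\min\{k,n-2\}$. For each $i\in U$, choose a supplier $\sigma(i)\in N\setminus(D\cup\{i\})$. Each $j\in D$ chooses a digit $z_j\in\{0,\dots,g-1\}$, with rank $z_j$ and effort $(n-1)\delta v_jz_j$. A contestant in $O\setminus D$ has a single action. Let $\omega_s:=\beta(3n)^{s-K-1}$. The payments are as follows.

- (a) Each $i\in U$ collects $\beta r_i$, and each $j\in D$ collects $\delta z_j$.
- (b) For each $i\in U$, the supplier $\sigma(i)$ pays $\rho\ell(q_i,z)$ to $i$.
- (c) For each $i\in U$ and $j\in D$, the supplier $\sigma(i)$ pays $\omega_{s_i}$ to $j$ if $z_j=\gamma_j(s_i)$.

*Feasibility.* For a given $i$, the payments in (c) total at most $\beta\le\rho$. Thus, a contestant pays at most $\rho+\rho g+\rho\le\delta g$ on account of each $i\in U$, and at most $\delta g$ to each $j\in D$ in (a). The total is at most $n\delta g\le1/n$.

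*Monotonicity.* Suppose that the rank of $i\in U$ rises by one. Every other contestant loses $\beta$ through (a), gains nothing through (b), and gains at most $\beta$ through (c). Suppose that the digit of $j\in D$ rises by one. Every other contestant loses $\delta$ through (a) and, by (5), gains at most $2n\rho\le\delta$ through (b) and (c).

*Incentives.* Lemma 5 applies to each $i\in U$, because $\sigma(i)\ne i$. For $j\in D$, the value of what $j$ collects in (a) equals $j$'s effort, and $j$ is not a party to (b). Hence, $j$ chooses the digit to maximize the expected receipts in (c).

*Existence.* Let $s_i=\tau_i$ for all $i\in U$. Let each digit be optimal given these signals, and let each purchase be optimal given these digits. This is a pure equilibrium.

*Effort.* Consider any mixed equilibrium. Choose $i\in U$ with the largest value in $U$, and let $t:=\tau_i$. By Lemma 5(i), almost surely all signals are at most $t+1$, and $s_i\in\{t,t+1\}$.

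Let $j\in D$. One of the digits $\gamma_j(t)$ and $\gamma_j(t+1)$ earns at least $\omega_t/2$ in expectation. Any other digit is rewarded only by signals below $t$, so it earns at most $n\omega_{t-1}=\omega_t/3$. By (6), $z\in\{\gamma(t),\gamma(t+1)\}$ almost surely. By Lemma 5(ii), $i$'s effort is almost surely at least $\rho v_i/16$.

Since $d+1=\min\{k+1,n-1\}$, Lemma 3 and (4) give the required CSF. ∎

*Proof of Proposition 4.* Let $D:=O=\{2,\dots,n\}$, so that $d+1=n$. Write $(q,s)$ for contestant 1's action. Each $j\in O$ chooses a digit $z_j\in\{0,\dots,g-1\}$. Contestants 2 and 3 also choose bits $y_2,y_3\in\{0,1\}$. The rank is $r_j:=2z_j+y_j$ for $j\in\{2,3\}$, and $r_j:=z_j$ for $j\ge4$. The effort is $(n-1)\delta v_jr_j$. Let $y_2z$ be the word $z$ if $y_2=1$, and the zero word otherwise. The payments are as follows.

- (a) Contestant 1 collects $\beta r_1$, and each $j\in O$ collects $\delta r_j$.
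- (b) Contestant 3 pays $\rho\ell(q,y_2z)$ to contestant 1.
- (c) Contestant 3 pays $\beta/n$ to each $j\ge4$ with $z_j=\gamma_j(s)$. Contestant 3 also pays $\beta/n$ to contestant 2 if $(y_2,z_2)$ equals $(1,\gamma_2(s))$ or $(0,\gamma_3(s))$.
- (d) Contestant 3 pays $\rho$ to contestant 2 if $y_2=y_3$.
- (e) Contestant 1 pays $5\rho$ to contestant 3 if $y_2=0$ and $z_3=z_2$.

*Feasibility.* A contestant pays at most
$$2(n-1)\delta g+\rho g+8\rho\le8n^2\rho g=1/n.$$

*Monotonicity.* If $r_1$ rises by one, every other contestant loses $\beta$ through (a), gains at most $\beta$ through (c), and gains nothing otherwise. If $r_j$ rises by one for some $j\in O$, every other contestant loses $\delta$ through (a) and, by (5), gains at most $8\rho\le\delta$ through (b)–(e).

*Existence.* The game is finite, so it has a mixed equilibrium.

*Effort.* Consider any mixed equilibrium, and let $t:=\tau_1$. Lemma 5 applies to contestant 1 with the word $y_2z$, so $s\in\{t,t+1\}$ almost surely. For each $j\in O$, the value of what $j$ collects in (a) equals $j$'s effort.

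We first show that $\Pr(y_2=1)=1/2$. Otherwise, one bit is more likely than the other. Contestant 3, whose bit matters only in (d), then chooses the less likely bit with certainty. Since $\rho>\beta/n$, every best reply of contestant 2 uses that less likely bit, which is a contradiction.

The digit of contestant 2, or of any $j\ge4$, affects that contestant's utility only through (c). Hence, almost surely:

- $z_j\in\{\gamma_j(t),\gamma_j(t+1)\}$ for $j\ge4$;
- $z_2\in\{\gamma_2(t),\gamma_2(t+1)\}$ if $y_2=1$;
- $z_2\in\{\gamma_3(t),\gamma_3(t+1)\}$ if $y_2=0$.

Thus, one of the digits $\gamma_3(t)$ and $\gamma_3(t+1)$ earns contestant 3 at least $5\rho/4$ in expectation through (e), and any other digit earns nothing. By (5), a change of $z_3$ alters (b) by at most $\rho$. Hence, $z_3\in\{\gamma_3(t),\gamma_3(t+1)\}$ almost surely.

By (6), $y_2z\in\{\gamma(t),\gamma(t+1)\}$ almost surely on the event $y_2=1$, which has probability $1/2$. By Lemma 5(ii), contestant 1's effort is almost surely at least $\rho v_1/16$. Lemma 3 and (4) give the required CSF. ∎

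*Proof of Proposition 5.* If $k\le n-2$, combine Propositions 1 and 3. Let $k=n-1$. For pure strategies, and for mixed strategies with $n=2$, combine Propositions 2 and 3. For mixed strategies with $n\ge3$, combine Propositions 1 and 4. ∎

*Proof of Proposition 6.* (i) Let $d:=n-2$ and $K:=\lfloor1+\log_2H\rfloor$, so that $K\le e^{d/8}$. By Hoeffding's (1963) inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. The greedy argument of Gilbert (1952) therefore yields words $w^1,\dots,w^K$ with pairwise distances greater than $d/4$.

Contestant 1 chooses $q\in\{0,\dots,K\}$, with effort $2^{q-1}/9$ if $q\ge1$ and zero otherwise. Contestant 2 has a single action. Each $j\ge3$ chooses $z_j\in\{0,1\}$, with effort $8v_jz_j/(9d)$. Let $\bar z$ be the mean of these bits. Let $\varphi(0,z):=0$ and, for $q\ge1$,
$$\varphi(q,z):=\max_{1\le t\le q}\max\Big\{0,\ 1-\frac{4\operatorname{dist}(z,w^t)}d\Big\}.$$
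The winning probabilities are
$$p_1:=\frac{4+\varphi-4\bar z}9,\qquad p_2:=\frac{5-\varphi-4\bar z}9,\qquad p_j:=\frac{8z_j}{9d}\quad(j\ge3).$$
They are nonnegative and sum to one. The function $\varphi$ is nondecreasing in $q$, and changing one bit changes it by at most $4/d$. Thus, this finite contest is monotone.

Let $2^{t-1}\le v_1<2^t$. Every $j\ge3$ is indifferent between the two bits. At $z=w^t$, $\varphi$ equals $1$ if $q\ge t$ and $0$ otherwise. Hence, $(q,z)=(t,w^t)$ is a pure equilibrium, and contestant 1's effort exceeds $v_1/18$. Apply Lemma 3.

(ii) Let all observed values be $1$, and let a monotone $f$ be $\alpha$-extractive in pure strategies for all $v_1\in[1,H]$. Fix a positive integer $b$. Apply Lemma 2 with
$$\lambda=3,\qquad T=\Big\lfloor\frac{\ln H}{2\ln3}\Big\rfloor,\qquad v_1^t=3^t\sqrt H,\qquad g=bk,$$
and with pure equilibria that witness $\alpha$-extractiveness.

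Equilibrium utilities are nonnegative, so $\sum_{j\in O}\xi_j^t\le\sum_{j\in O}f_j(\xi^t)\le1$. Hence, $gZ^t$ is a tuple of $k$ positive integers with sum at most $(b+1)k$. We may therefore take
$$|G|\le\binom{(b+1)k}{k}\le(3b+3)^k.$$
Lemma 2 gives $\frac12\sum_ta_1^t\le(3b+3)^k+T/b$. Since $\alpha\le a_1^t+H^{-1/2}$ for each $t$, it follows that
$$R^{\mathrm P}\le\frac{2(3b+3)^k}{T}+\frac2b+H^{-1/2}.$$
If $k=o(\ln\ln H)$, the first term tends to zero. Thus, $\limsup R^{\mathrm P}\le2/b$ for every $b$. ∎

## References

Abreu, D., and H. Matsushima (1992). Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60, 993–1008.

Chen, J., A. Hassidim, and S. Micali (2010). Robust perfect revenue from perfectly informed players. In *Innovations in Computer Science 2010*.

Franke, J., W. Leininger, and C. Wasser (2018). Optimal favoritism in all-pay auctions and lottery contests. *European Economic Review* 104, 22–37.

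Gilbert, E. N. (1952). A comparison of signalling alphabets. *Bell System Technical Journal* 31, 504–522.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Kawamori, T. (2020). Extractive contest design. arXiv:2006.01808.

Knuth, D. E. (2011). *The Art of Computer Programming*, Volume 4A. Addison-Wesley.

Letina, I., S. Liu, and N. Netzer (2023). Optimal contest design: Tuning the heat. *Journal of Economic Theory* 213, 105616.

Lu, P., S.-H. Teng, and C. Yu (2006). Truthful auctions with optimal profit. In *WINE 2006*, 27–36.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 23–38.

Mirrokni, V., S. Muthukrishnan, and U. Nadav (2010). Quasi-proportional mechanisms: Prior-free revenue maximization. In *LATIN 2010*. arXiv:0909.5365.

Nguyen, T., and M. Vojnović (2010). Prior-free auctions without reserve prices. Microsoft Research Technical Report MSR-TR-2010-91.

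Nguyen, T., and M. Vojnović (2011). Near optimal non-truthful auctions. Microsoft Research Technical Report MSR-TR-2011-48.

Nti, K. O. (2004). Maximum efforts in contests with asymmetric valuations. *European Journal of Political Economy* 20, 1059–1066.

Skaperdas, S. (1996). Contest success functions. *Economic Theory* 7, 283–290.

Thomas, M. W. (n.d.). Contest design with interim types. Working paper.

Tullock, G. (1980). Efficient rent seeking. In J. M. Buchanan, R. D. Tollison, and G. Tullock (eds.), *Toward a Theory of the Rent-Seeking Society*, 97–112. Texas A&M University Press.
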